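# Sliding window Lasso in linear time for arbitrary spike shapes

Claude

*Autonomous unpublished manuscript*

### Algorithm, localization of the support and complexity

**Abstract.** Spike sorting can be formulated as a very large convolutional Lasso problem. Dragoni, Flamary, Lounici and Reynaud-Bouret solve it in quasi-linear time, under conditions that force the Lasso to recover every spike. We show that these conditions are unnecessary and that the complexity is linear. With a fixed number of electrodes and neurons, a sliding window algorithm computes an exact solution for a signal of length $T$ in time $O(T)$, in expectation and with high probability. This holds for all spike shapes, noise levels and regularization parameters. On an array of $E$ electrodes the time is $O(ET)$ when the local activity is low, even if the neurons form a single spatial cluster. The main tool is a deterministic theorem valid for every local dictionary: the range of influence of a spike grows at most like the cube root of its amplitude. This exponent is optimal.

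## 1 Introduction

Extracellular electrodes record a superposition of the action potentials of nearby neurons. Spike sorting separates this mixture into one spike train per neuron. When the shapes of the action potentials are known, it can be done by fitting a convolutional model with an $\ell_1$ penalty [6, 16]. This approach handles simultaneous spikes. However, a recording may have thousands of channels and $10^8$ time steps, so the cost of the optimization has to stay close to the cost of reading the data.

The closest result is due to Dragoni, Flamary, Lounici and Reynaud-Bouret [5, Theorem 4]. For $N$ neurons and with probability $1-\alpha$, their sliding window working set algorithm has complexity
$$O\big(T\log^4(T/\alpha)\,(E^2N^2+EN^3+N^4)\big).$$
On a multielectrode array (MEA) whose neuron density is below a percolation threshold, the bound becomes
$$O\big(ET\log^4(ET/\alpha)\log^8(E/\alpha)\big).$$
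Their proof first identifies the support of the Lasso with the true support. This requires weakly correlated neurons, and a regularization parameter and amplitudes of order at least $\sqrt{\log T}$ in units of the noise. It also requires the autocorrelations of the shapes to be below $1/2$, whereas the value reported in [5, Table 2] is about $0.83$.

Other works use locality in different ways. Moreau, Oudre and Vayatis [11] distribute coordinate descent over time segments. Asif and Romberg [2] update $\ell_1$ estimates on sliding intervals. Papyan, Sulam and Elad [13] prove support recovery under a local coherence condition. Interior point methods solve quadratic programs of small treewidth to a prescribed accuracy in nearly linear time [8], but the treewidth of a connected MEA problem grows with the array. For quadratic problems with an $\ell_0$ penalty, Bhathena et al. [3] obtain linear time under margin and conditioning assumptions. Fattahi and Gómez [7] show that random data create gaps in the solutions of banded $\ell_0$ problems whose Hessian is uniformly positive definite. This last assumption is not available here: the Gram matrix is singular whenever $N>E$.

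In this paper we control the support of the Lasso without identifying it, and without any lower bound on eigenvalues. We obtain the complexities
$$O\big((T+\log^6(1/\alpha))(E^2N^2+N^4)\big)\qquad\text{and}\qquad O\big(ET+\log^{16}(1/\alpha)\big).$$
The first needs no smallness condition. The second needs a low local activity, but no separation of the neurons into spatial clusters. The constants depend on the shape length, the geometry of the array, and two parameters $\mu,\Lambda$ defined in Section 2. They do not depend on the correlations between shapes.

Section 2 presents the model and Section 3 the algorithm, which differs from that of [5]. The results are stated in Section 4 and proved in Section 5.

## 2 Physical model & Optimization

### 2.1 Convolutional model

We use the vectorized model of [5],
$$y=Ha^\star+\xi,\qquad H\in\mathbb R^{ET\times NT}.$$
The column $h_j$ with $j=(n,t)$ is the shape of neuron $n$, of duration $\ell\le T$, started at time $t$. We fix $\bar c>0$ such that $\|h_j\|_2^2\le\bar c$ for all $j$. For $\lambda>0$, the Lasso problem is
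$$\min_a\ \|y-Ha\|_2^2+2\lambda\|a\|_1. \tag{1}$$
Its solution need not be unique.

### 2.2 Partial Lasso problems and optimality condition

**Cells.** We group samples and columns into cells indexed by $\mathbb Z^d$.

- In the *tetrode case*, $d=1$. Samples and columns with time index $t$ belong to the cell $\lfloor (t-1)/\ell\rfloor$. The numbers $E$ and $N$ are arbitrary.
- In the *MEA case*, $d=3$. The electrodes form a square grid of fixed spacing, and a neuron is recorded only within distance $r_0$. Unrecorded neurons are discarded. We tile the plane by squares of side $2r_0$, and a cell is a square together with an interval of $\ell$ time steps. An electrode belongs to the square containing it. A neuron belongs to the square containing its position shifted by $-(r_0,r_0)$.

In both cases:
$$\text{a column of cell }x\text{ vanishes outside the samples of the cells }x+\{0,1\}^d. \tag{2}$$
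Apart from the bound $\bar c$, this is the only property of $H$ that our theorems use.

Let $\mathcal X$ be the set of nonempty cells. Let $m$ be the largest number of samples in a cell, $p_x$ the number of columns in cell $x$, and $p=\max_xp_x$. Distances in $\mathbb Z^d$ are taken in the sup norm, and $B(x,k)$ is the closed ball of radius $k$. For a set of cells $V$, the vectors $a_V$ and $y_V$ are obtained by setting the coordinates outside $V$ to zero. We write $a_x$ for $a_{\{x\}}$. The set of *active* cells of $a$ is $\mathrm{act}(a)=\{x:a_x\ne0\}$.

**Optimization problem and KKT.** We denote by $P(V)$ the Lasso problem that uses only the samples of $V$:
$$\min_a\ \|(y-Ha)_V\|_2^2+2\lambda\|a\|_1 .$$
Thus $P(\mathcal X)$ is (1). Columns that vanish on $V$ receive a zero coefficient and can be omitted. A vector $a$ solves $P(V)$ if and only if, for every $j$,
$$|h_j^\top(y-Ha)_V|\le\lambda\qquad\text{and}\qquad a_j\,h_j^\top(y-Ha)_V=\lambda|a_j|. \tag{3}$$
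By (2), the condition for a column of cell $z$ involves only $a_{B(z,1)}$ and $V\cap B(z,1)$.

### 2.3 Biologically based assumptions

**Assumption 1** (Activity). *There are constants $A,q\ge0$ and independent Poisson variables $(M_x)_{x\in\mathbb Z^d}$, with means at most $q$, such that*
$$\|a^\star_x\|_1\le A\sum_{z\in B(x,1)}M_z\qquad\text{for all }x.$$

The variable $M_x$ counts firing events. An event may involve several nearby neurons, with total amplitude at most $A$. Since only an upper bound is required, refractory periods that delete spikes are allowed.

The Bernoulli model of [5] has an event at each time step with probability at most $1/2$. With bounded amplitudes it satisfies the assumption for $d=1$ and $q=\ell\log2$. Indeed, such an event can be realized as the positivity of a Poisson variable of mean at most $\log 2$.

**Assumption 2** (Noise). *We have $\xi=\eta+\zeta$. The vector $\eta$ is independent of $(M_x)$ and has independent Gaussian coordinates of variance $\sigma^2>0$, with $\|\mathbb E\eta_x\|_2\le S$ for all $x$. The vector $\zeta$ is arbitrary, subject to $\|\zeta_x\|_2\le\lambda/(32\sqrt{\bar c})$ for all $x$.*

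The noise of [5] corresponds to $S=0$ and $\zeta=0$. The mean of $\eta$ can represent any bounded signal that the model does not explain, and $\zeta$ can represent rounding errors.

With $G$ a standard normal variable, we set
$$\pi_0=\mathbb P\Big(|G|\le\frac{\lambda}{32\sigma\sqrt{\bar c}}\Big),\qquad \mu=q+8p\log\frac1{\pi_0}+\frac{S^2}{2\sigma^2},\qquad \Lambda=1+\frac{\bar cA}{\lambda}+\frac{\bar c\sigma^2}{\lambda^2}.$$
The parameter $\mu$ is an effective number of spikes and noise excursions per cell, and $\Lambda$ measures their size relative to $\lambda$. Both are always finite.

## 3 Sliding window algorithm

### 3.1 Overlaps

Given a set of cells $U$ containing $x$, the *overlap* of $x$ in $U$ is the set of cells that can be reached from $x$ inside $U$ by steps of length at most $2$. Spatial and temporal overlaps are treated separately in [5]. Here an overlap is a subset of space-time, so it can be small even when all the neurons are spatially connected.

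### 3.2 Sliding windows for the global problem

**Principle of the algorithm.** The cells are read one at a time, and we maintain an exact solution for the samples read so far. To include a new cell, we solve the Lasso on a window around it. The window is doubled until the overlap of the new cell stays away from its border.

> **Algorithm 1.** Set $\hat a\leftarrow0$ and $V\leftarrow\emptyset$. For each $x\in\mathcal X$, in order of increasing time:
>
> 1. Set $V\leftarrow V\cup\{x\}$ and $R\leftarrow2$.
> 2. Compute any solution $\tilde a$ of $P(V\cap B(x,R))$.
> 3. Let $\Gamma$ be the overlap of $x$ in $\{x\}\cup\mathrm{act}(\hat a)\cup\mathrm{act}(\tilde a)$.
> 4. If $\Gamma\not\subset B(x,R-2)$, double $R$ and return to step 2. Otherwise, replace $\hat a$ by $\tilde a$ on $\Gamma$.
>
> Return $\hat a$.

The exploration of $\Gamma$ stops as soon as it leaves $B(x,R-2)$, so it inspects only $B(x,R)$. The algorithm does not use $A$, $q$, $\sigma$ or $S$.

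**Theorem 1.** *For every $y$, Algorithm 1 terminates and returns a solution of (1).*

*Proof.* Since $\Gamma\subset\mathcal X$, the test in step 4 succeeds for large $R$. We show by induction that $\hat a$ solves $P(V)$ after each cell. This is true for $V=\emptyset$. Let $a'$ be the vector obtained after processing $x$, and consider a column of cell $z$.

If $B(z,1)$ does not meet $\Gamma$, it does not contain $x$, and $a'=\hat a$ on it. Condition (3) is then unchanged.

If $B(z,1)$ meets $\Gamma$, then $B(z,1)\subset B(x,R)$. Every cell of $B(z,1)\setminus\Gamma$ is within distance $2$ of $\Gamma$, so it is inactive for both $\hat a$ and $\tilde a$. Hence $a'=\tilde a$ on $B(z,1)$, and (3) follows from the optimality of $\tilde a$. ∎

**Comparison with a similar approach.** The subproblems of [5] remove columns of $H$, while ours remove rows. The residual of each subproblem therefore satisfies (3) for every column, including those of true spikes cut by the border of the window. The proof of Theorem 2 relies on this.

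## 4 Mathematical results

Unless stated otherwise, $C$ denotes a universal constant that may change from line to line.

### 4.1 Control of the noise

Let $K_x$ be the set of vectors $g$ supported on the samples of cell $x$ such that $\|H^\top g\|_\infty\le\lambda/16$. It is closed, convex and symmetric. The *load* of cell $x$ is
$$X_x=M_x+\frac{\operatorname{dist}(\eta_x,\tfrac12K_x)^2}{4\sigma^2},$$
where dist is the Euclidean distance.

**Lemma 1.** *Under Assumptions 1 and 2, the loads are independent, and*
$$\mathbb P(X_x=0)\ge e^{-\mu},\qquad \mathbb Ee^{X_x}\le e^{2\mu}.$$

The proof is given in Section 5.1. The lemma lets us treat noise excursions as additional spikes, so we never need to bound the noise uniformly over the recording.

### 4.2 Control of the overlaps

Set $L=\lceil210\,\Lambda^{1/3}\rceil$ and $\nu=\mu L^d$. We group the cells into *blocks* of side $L$, the block of $x$ being $v_x=\lfloor x/L\rfloor\in\mathbb Z^d$. For an integer $i\ge1$, consider the event
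$$\mathcal H(v,i)=\Big\{\sum_{x:\ v_x\in B(v,i)}X_x>(i-1)^3\Big\}.$$
The block $v$ is *heavy* if $\mathcal H(v,i)$ holds for some $i$. Consider the paths of blocks that start at $v$, have steps of length at most $1$, and visit only heavy blocks apart from $v$. Let $\mathrm{rad}(v)$ be the supremum of the distances from $v$ reached by these paths.

**Proposition 1.** *There is a universal $\nu_0>0$ with the following property. Let Assumptions 1 and 2 hold, and consider either of two cases:*

- *$d=1$ and $\nu$ is arbitrary. Set $s=\lceil16\sqrt{1+\nu}\,\rceil$ and $\tau=24s\,e^{3\nu s}$.*
- *$d=3$ and $\nu\le\nu_0$. Set $s=1$ and $\tau=5$.*

*Then, for every block $v$,*
$$\mathbb P(\mathcal H(v,i))\le e^{-i^3/16}\qquad(i>s), \tag{4}$$
$$\mathbb P(\mathrm{rad}(v)\ge t)\le5e^{-t/\tau}\qquad(t\in\mathbb R). \tag{5}$$

The proof is given in Section 5.2.

### 4.3 Theoretical properties of the Lasso estimator

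The next theorem is deterministic and uses neither assumption.

**Theorem 2.** *Let $y=Ha^\star+\xi$, where $H$ satisfies (2) and $\|h_j\|_2^2\le\bar c$. Let $V$ be any set of cells and $\hat a$ any solution of $P(V)$. If $\hat a_x\neq0$, there is an integer $k\ge1$ such that*
$$\frac{4\bar c}{\lambda}\,\|a^\star_{B(x,k-1)}\|_1+\frac{\bar c}{\lambda^2}\sum_{z\in B(x,k)}\operatorname{dist}(\xi_z,K_z)^2\ \ge\ \Big(\frac k{42}\Big)^3. \tag{6}$$

See Section 5.3 for the proof. In particular, a single noiseless spike of amplitude $A$ can only activate cells within distance $42(4\bar cA/\lambda)^{1/3}$. Section 5.4 shows that the exponent $1/3$ cannot be lowered.

The cube in (6) explains the two cases of Proposition 1. A ball of radius $k$ has mean load $O(\mu k^d)$. For $d=1$ this is negligible compared with $k^3$ at large scales, whatever $\mu$ is. For $d=3$ the two orders coincide, and we need $\mu\Lambda$ to be small.

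**Corollary 1.** *Under Assumptions 1 and 2, for every $V$, all the active cells of all the solutions of $P(V)$ lie in heavy blocks. Every radius used by Algorithm 1 at cell $x$ satisfies*
$$R\le2L\,(\mathrm{rad}(v_x)+1).$$

The proof is given in Section 5.5.

### 4.4 Complexity of the sliding window algorithm

We first use the accounting of [5, Theorem 3], which is taken from Loth [10]. Solving a Lasso with $m'$ rows and $p'$ columns is charged
$$O(m'^2p'^2+m'p'^3+p'^4)=O(m'^2p'^2+p'^4). \tag{7}$$
Other arithmetic operations and memory accesses have unit cost. The charge (7) is a convention on the inner solver, which Corollary 3 removes. For $x\in\mathcal X$, set
$$w_x=m^2(1+p_x)^2+(1+p_x)^4,\qquad W=\sum_{x\in\mathcal X}w_x,\qquad w_{\max}=\max_{x\in\mathcal X} w_x .$$

**Theorem 3.** *There is a universal $c_0>0$ with the following property. Let Assumptions 1 and 2 hold. Suppose that $d=1$, or that $d=3$ and $\mu\Lambda\le c_0$. Then $D=L\tau$ satisfies*
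$$D\le C\Lambda^{1/3}\exp\big(C\mu^{3/2}\Lambda^{1/2}\big)\quad(d=1),\qquad D\le C\Lambda^{1/3}\quad(d=3),$$
*and the expected cost of Algorithm 1 is at most $CD^{4d}W$.*

*Moreover, for $\alpha\in(0,1/2)$, with probability at least $1-\alpha$ all the windows have radius at most $CD\log(|\mathcal X|/\alpha)$ and the cost is at most*
$$CD^{4d}\,W+CD^{5d}\,w_{\max}\log^{5d+1}(|\mathcal X|/\alpha).$$

See Section 5.6 for the proof. In terms of $E$, $N$ and $T$, the theorem reads as follows.

**Corollary 2.** *Fix $\ell$, the electrode spacing, $r_0$, and constants $\mu_0,\Lambda_0$. The implicit constants below may depend on them.*

1. *In the tetrode case, let the assumptions hold with $\mu\le\mu_0$ and $\Lambda\le\Lambda_0$. With probability at least $1-\alpha$, the cost is*
$$O\big((T+\log^6(1/\alpha))(E^2N^2+N^4)\big).$$
2. *In the MEA case, let the assumptions hold with $\Lambda\le\Lambda_0$ and $\mu\Lambda\le c_0$, and let the number of neurons per square be bounded by any fixed constant. With probability at least $1-\alpha$, the cost is*
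$$O\big(ET+\log^{16}(1/\alpha)\big).$$
3. *In the MEA case, let the neurons form a Poisson process of fixed intensity, subcritical for the connection distance $2r_0$. Suppose that, given the positions, each spatial cluster of $N_c$ neurons satisfies the assumptions with $d=1$, $\mu\le\mu_0$ and $\Lambda\le\Lambda_0N_c$. Running Algorithm 1 on each cluster has expected total cost $O(ET)$.*

The third item corresponds to the subcritical setting of [5]. It needs no small constant, and it allows all the neurons of a cluster to fire together.

**Corollary 3.** *Under the hypotheses of Theorem 3, fix $A,q,\sigma,S,\lambda,\bar c,m,p$ and the geometry of the cells. Suppose that $\lambda$ and the entries of $H$ and $y$ are integer multiples of a fixed rational step. Then Algorithm 1 can be implemented on a RAM with words of logarithmic size so that it returns an exact rational solution of (1) in expected time $O(|\mathcal X|)$.*

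Both corollaries are proved in Section 5.7. Assumption 2 covers the rounding of $y$ whenever the step is at most $\lambda/(16\sqrt{m\bar c})$.

Let us discuss these results. The linear order is optimal. An algorithm that is correct on all inputs must read every sample on which some column is nonzero, since changing an unread sample could violate (3).

In the tetrode case we may take $a^\star=0$ and put the whole signal in $\mathbb E\eta$. The complexity is therefore linear for *every* bounded deterministic signal observed in Gaussian noise, with no model for the spikes.

In the MEA case with $S=0$, the condition $\mu\Lambda\le c_0$ holds as soon as
$$q\Lambda\le c_0/2\qquad\text{and}\qquad\lambda\ge C\sigma\sqrt{\bar c\log(2p\Lambda)}.$$
These conditions involve only local quantities. Some restriction is needed for the overlaps to be small. With one column per cell, orthonormal columns and pure noise, the active cells form an independent site percolation, which is supercritical when $\lambda/\sigma$ is small.

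## 5 Proofs

### 5.1 Proof of Lemma 1

We use two classical inequalities.

- Šidák [15]: for a centered Gaussian vector $(G_j)$ and positive numbers $c_j$, we have $\mathbb P(|G_j|\le c_j\ \forall j)\ge\prod_j\mathbb P(|G_j|\le c_j)$.
- Maurey [12]: for a standard Gaussian vector $G$ and a closed set $K$, we have $\mathbb E\exp(\operatorname{dist}(G,K)^2/4)\le1/\mathbb P(G\in K)$.

Independence of the loads is immediate. Write $K=\frac12K_x$ and $\eta_x=\theta+\eta^0$, with $\theta=\mathbb E\eta_x$. At most $8p$ columns meet the cell $x$, and each $h_j^\top\eta^0$ has variance at most $\sigma^2\bar c$. Šidák's inequality gives $\mathbb P(\eta^0\in K)\ge\pi_0^{8p}$. By a change of Gaussian density and the symmetry of $K$,
$$\mathbb P(\eta_x\in K)=e^{-\|\theta\|_2^2/2\sigma^2}\,\mathbb E\big[\cosh(\theta^\top\eta^0/\sigma^2)\mathbf 1_{\eta^0\in K}\big]\ge e^{-(\mu-q)}.$$
Hence $\mathbb P(X_x=0)\ge e^{-q}e^{-(\mu-q)}=e^{-\mu}$. Maurey's inequality, applied to $(K-\theta)/\sigma$, gives
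$$\mathbb Ee^{X_x}\le e^{(e-1)q}e^{\mu-q}\le e^{2\mu}.\qquad∎$$

### 5.2 Proof of Proposition 1

The event $\mathcal H(v,i)$ involves at most $(3iL)^d$ cells. Lemma 1 gives, by a union bound and by Markov's inequality respectively,
$$\mathbb P(\mathcal H(v,i))\le\nu(3i)^d,\qquad \mathbb P(\mathcal H(v,i))\le\exp\big(2\nu(3i)^d-(i-1)^3\big). \tag{8}$$
For $i\ge2$ we have $(i-1)^3\ge i^3/8$. Also $2\nu(3i)^d\le i^3/16$ if $d=1$ and $i>s$, or if $d=3$ and $\nu\le1/864$. We will choose $\nu_0\le1/864$, so (4) follows.

It is enough to prove (5) for integers $t\ge1$. Events $\mathcal H(v,i)$ attached to disjoint balls $B(v,i)$ are independent. We also use Vitali's selection: a finite family of balls has a disjoint subfamily $(B(v_k,i_k))_k$ such that every center of the original family lies in some $B(v_k,2i_k)$. To obtain it, scan the balls by decreasing radius and keep each one that meets no ball already kept.

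**The case $d=1$.** We treat nearby and remote loads separately, as in [7, Section 3.3].

If $\mathrm{rad}(v)\ge t$, the first $t$ blocks on one side of $v$ are all heavy. Fix a side, and place among these blocks $J=\lfloor t/(2s+1)\rfloor$ disjoint segments of $2s+1$ blocks. Call a segment *quiet* if its load is zero. The segments are quiet independently, each with probability at least $\beta=e^{-3\nu s}$. By Chernoff's bound, the probability that fewer than $\beta J/2$ are quiet is at most $e^{-\beta J/8}$.

Suppose that at least $\beta J/2$ segments are quiet and that all $t$ blocks are heavy. The midpoint $v'$ of each quiet segment satisfies $\mathcal H(v',i)$ for some $i$, and necessarily $i>s$. Apply Vitali's selection to these balls. The ball $B(v_k,2i_k)$ contains at most $1+4i_k/(2s+1)\le3i_k/s$ midpoints, so
$$\sum_ki_k/s\ge\beta J/6 .$$
By (4), a fixed disjoint family satisfying this inequality occurs with probability at most
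$$\prod_ke^{-i_k^3/16}\le e^{-\beta J/6}\prod_ke^{i_k/s-i_k^3/16}.$$
Each of the $J$ midpoints is either unused or given one radius $i>s$. The sum over all families is therefore at most $e^{-\beta J/6}(1+\Sigma)^J$, where
$$\Sigma=\sum_{i>s}e^{i/s-i^3/16}\le\sum_{i>s}e^{-15(1+\nu)i}\le e^{-15(1+\nu)s}\le\frac\beta{24}.$$
Here we used $i^2\ge256(1+\nu)$. Thus $e^{-\beta J/6}(1+\Sigma)^J\le e^{-\beta J/8}$.

Adding the two bounds for each side and using $J\ge t/(3s)-1$, we obtain
$$\mathbb P(\mathrm{rad}(v)\ge t)\le4e^{-\beta J/8}\le5e^{-t/\tau}.$$

**The case $d=3$.** We count chains of balls, as is usual for Boolean percolation.

If $\mathrm{rad}(v)\ge t$, a path of heavy blocks leads from a neighbor of $v$ to distance at least $t$ from $v$. For each block $v'$ of the path, choose $i$ such that $\mathcal H(v',i)$ holds, and apply Vitali's selection. Replace each block by a selected ball whose double contains it, and erase the loops of the resulting sequence. We get disjoint balls $B(v_k,i_k)$, $1\le k\le r$, such that every $\mathcal H(v_k,i_k)$ holds and
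$$\|v_1-v\|_\infty\le2i_1+1,\qquad\|v_{k+1}-v_k\|_\infty\le2i_k+2i_{k+1}+1 .$$
The end of the path lies in $B(v_r,2i_r)$, so $t\le\sum_k(4i_k+1)\le5\sum_ki_k$.

Given the radii, the number of choices for the centers is at most
$$(4i_1+3)^3\prod_{k<r}(4i_k+4i_{k+1}+3)^3\le(11i_1)^3\prod_{k<r}(11i_ki_{k+1})^3\le\prod_{k\le r}11^3i_k^6 .$$
Set $\varepsilon_1=27\nu$ and $\varepsilon_i=\min(27\nu i^3,e^{-i^3/16})$ for $i\ge2$. By (4), (8) and independence,
$$\mathbb P(\mathrm{rad}(v)\ge t)\le e^{-t/5}\sum_{r\ge1}\Big(11^3\sum_{i\ge1}i^6e^i\varepsilon_i\Big)^r .$$
The expression in parentheses depends only on $\nu$, and it tends to zero with $\nu$ by dominated convergence. Choose $\nu_0\le1/864$ so that it is at most $1/2$ for $\nu\le\nu_0$. This proves (5). ∎

### 5.3 Proof of Theorem 2

We adapt the local energy method for free boundary problems [1]: the energy inside a ball is bounded by a power of the energy near its boundary. The use of (3) to obtain (9) below is standard in the analysis of the Lasso; see for instance [4].

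**Reductions.** Set to zero the rows of $H$, $y$ and $\xi$ outside $V$. This preserves (2) and the bound on the columns, and it does not increase the left side of (6). We may therefore assume $V=\mathcal X$. Next, divide $H$ by $\sqrt{\bar c}$, multiply $y$ and $\xi$ by $\sqrt{\bar c}/\lambda$, and multiply $\hat a$ and $a^\star$ by $\bar c/\lambda$. This reduces the statement to $\lambda=\bar c=1$.

Let $g_z$ be the projection of $\xi_z$ onto $K_z$, and put $g=\sum_zg_z$ and $f=\xi-g$. A column meets at most eight cells, so $|h_j^\top g|\le1/2$. Define
$$u=y-H\hat a-g,\qquad b=\hat a-a^\star,\qquad\text{so that}\qquad u+Hb=f .$$
By (3),
$$|h_j^\top u|\le\tfrac32,\qquad\hat a_j\,h_j^\top u\ge\tfrac12|\hat a_j|. \tag{9}$$
Consequently,
$$b_j\,h_j^\top u\ge\tfrac12|\hat a_j|-\tfrac32|a_j^\star|\ge\tfrac12|b_j|-2|a_j^\star|. \tag{10}$$

**Energy inequality.** Write $B_k=B(x,k)$ and
$$\mathcal E(k)=\|u_{B_k}\|_2^2+\|b_{B_k}\|_1,\qquad Z(k)=4\|a^\star_{B_{k-1}}\|_1+\|f_{B_k}\|_2^2 .$$
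Thus $Z(k)$ is the left side of (6). Fix $k\ge3$ and set $\Delta=\mathcal E(k+1)-\mathcal E(k-2)$. Taking the scalar product of $u+Hb=f$ with $u_{B_k}$ gives
$$\|u_{B_k}\|_2^2+\sum_jb_j\,h_j^\top u_{B_k}\le\tfrac12\|u_{B_k}\|_2^2+\tfrac12\|f_{B_k}\|_2^2. \tag{11}$$
By (2), there are three kinds of columns.

- A column of $B_{k-1}$ is supported in $B_k$, so (10) applies to its term.
- A column outside $B_{k+1}$ contributes zero.
- A column of $B_{k+1}\setminus B_{k-1}$ vanishes on $B_{k-2}$, so $|h_j^\top u_{B_k}|\le\|u_{B_k\setminus B_{k-2}}\|_2$.

The total contribution of the third kind has absolute value at most
$$\|u_{B_k\setminus B_{k-2}}\|_2\,\|b_{B_{k+1}\setminus B_{k-1}}\|_1\le\tfrac12\Delta^{3/2},$$
because $\sqrt{c_1}\,c_2\le\frac12(c_1+c_2)^{3/2}$ for $c_1,c_2\ge0$. Substituting in (11) and multiplying by two, we get
$$\mathcal E(k-2)\le\|u_{B_k}\|_2^2+\|b_{B_{k-1}}\|_1\le Z(k)+\Delta^{3/2}.$$
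With $k=3i$ and $F_i=\mathcal E(3i-2)$, this becomes
$$F_i\le Z(3i)+(F_{i+1}-F_i)^{3/2}\qquad(i\ge1). \tag{12}$$

**Cubic growth.** Suppose that (6) fails for every $k$, so that $Z(3i)<(i/14)^3$ for all $i$. We prove by induction that $F_i\ge2(i/14)^3$.

Some column $j$ of cell $x$ has $\hat a_j\ne0$. By (9), $|h_j^\top u|\ge1/2$. Hence $F_1\ge\|u_{B_1}\|_2^2\ge1/4$, which settles $i=1$. If the claim holds for $i$, then (12) gives
$$F_{i+1}-F_i\ge\Big(\frac i{14}\Big)^2=\frac{2\cdot7i^2}{14^3}\ge\frac{2\,\big((i+1)^3-i^3\big)}{14^3},$$
so it holds for $i+1$.

Thus $F_i\to\infty$. This is impossible, since $F_i\le\|u\|_2^2+\|b\|_1$. ∎

### 5.4 Optimality of the exponent

Take two electrodes, three neurons, $\ell=2$, $\lambda=1$, $\xi=0$ and an integer $k\ge2$. With $e_{1,t}$ and $e_{2,t}$ the canonical vectors of the samples, let
$$h_{1,t}=\tfrac12e_{1,t}+\tfrac1{4k}e_{2,t},\qquad h_{2,t}=e_{1,t},\qquad h_{3,t}=e_{2,t}-e_{2,t+1},$$
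where $e_{2,T+1}=0$. We can take $\bar c=2$. Neuron 1 fires once, with amplitude $A=4k^3$, at a time $t_0$ more than $k$ steps from both ends. Thus $y=2k^3e_{1,t_0}+k^2e_{2,t_0}$. Define
$$r=e_{1,t_0}+\sum_t(k-|t-t_0|)_+\,e_{2,t},\qquad\hat a_{2,t_0}=2k^3-1,\qquad\hat a_{3,t}=\sum_{t'\le t}(y_{2,t'}-r_{2,t'}),$$
and set the other coefficients to zero.

Since $\sum_tr_{2,t}=k^2$, we have $y-H\hat a=r$. The coefficient $\hat a_{3,t}$ is negative for $t_0-k<t<t_0$, where $h_{3,t}^\top r=-1$. It is positive for $t_0\le t\le t_0+k-2$, where $h_{3,t}^\top r=1$, and it is zero elsewhere. Moreover $h_{2,t_0}^\top r=1$, $|h_{1,t}^\top r|\le3/4$ and $\|H^\top r\|_\infty\le1$. Hence (3) holds.

All solutions have the same residual, so none uses neuron 1. The remaining columns are linearly independent, so $\hat a$ is the only solution. It is nonzero at distance $k-1=(A/4)^{1/3}-1$ from the spike.

### 5.5 Proof of Corollary 1

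By Assumption 1, $\|a^\star_{B(x,k-1)}\|_1\le27A\sum_{z\in B(x,k)}M_z$. By Assumption 2 and Cauchy–Schwarz, $\zeta_z\in\frac12K_z$. Convexity then gives $\operatorname{dist}(\xi_z,K_z)\le\operatorname{dist}(\eta_z,\frac12K_z)$. The left side of (6) is therefore at most $108\Lambda\sum_{z\in B(x,k)}X_z$.

Since $108\cdot42^3\le210^3$, every active cell $x$ satisfies
$$\sum_{z\in B(x,k)}X_z\ge(k/L)^3\qquad\text{for some }k\ge1.$$
Let $i=\lceil k/L\rceil$. The cells of $B(x,k)$ lie in the blocks of $B(v_x,i)$, and $k/L>i-1$. Hence $\mathcal H(v_x,i)$ holds.

In step 3 of the algorithm, both $\hat a$ and $\tilde a$ solve problems of the form $P(\cdot)$. All the cells of $\Gamma\setminus\{x\}$ thus lie in heavy blocks. Since $L\ge2$, a step of length at most $2$ between cells gives a step of length at most $1$ between blocks. Therefore
$$\Gamma\subset B\big(x,\,L(\mathrm{rad}(v_x)+1)-1\big).$$
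The radius can be doubled only when $R\le L(\mathrm{rad}(v_x)+1)$, and the claim follows. ∎

### 5.6 Proof of complexity in Theorem 3

We have $L\le211\Lambda^{1/3}$. With $c_0=\nu_0/211^3$, Proposition 1 applies in both cases. For $d=1$, we have $\tau\le C\exp(C\nu^{3/2})$ and $\nu\le211\mu\Lambda^{1/3}$. This gives the bounds on $D$.

**Cost of a window.** Put $w_z=0$ outside $\mathcal X$. The subproblem of radius $R$ at $x$ has at most $m'$ rows and $p'$ nonzero columns, where
$$m'=(2R+1)^dm,\qquad p'=\sum_{z\in B(x,R+1)\cap\mathcal X}(1+p_z).$$
Building it and performing steps 3 and 4 costs $O(m'p')$. By (7) and Hölder's inequality, the whole iteration costs at most $CR^{3d}\sum_{z\in B(x,R+1)}w_z$. Corollary 1 then gives
$$\mathrm{Cost}\le C\sum_{x\in\mathcal X}\Phi_x(\mathrm{rad}(v_x)),\qquad\Phi_x(r)=\sum_{R\le2L(r+1)}R^{3d}\sum_{z\in B(x,R+1)}w_z .$$
Here and below, $R$ ranges over $2,4,8,\dots$

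**Expectation.** By (5), the radius $R$ appears in $\Phi_x(\mathrm{rad}(v_x))$ with probability at most $5e\cdot e^{-R/(2D)}$. Each $z$ belongs to at most $(2R+3)^d$ of the balls $B(x,R+1)$. Hence
$$\mathbb E\sum_x\Phi_x(\mathrm{rad}(v_x))\le CW\sum_RR^{4d}e^{-R/(2D)}\le CD^{4d}W. \tag{13}$$

**Truncation.** Let $t=\lceil C_1\tau\log(|\mathcal X|/\alpha)\rceil$ with $C_1\ge2$, so that $t\ge s$. Define $\mathrm{rad}_t(v)$ like $\mathrm{rad}(v)$, but use only the events $\mathcal H(\cdot,i)$ with $i\le t$, and cap the result at $t$. Then $\mathrm{rad}_t(v)\le\mathrm{rad}(v)$, and $\mathrm{rad}_t(v)$ depends only on the loads in the blocks of $B(v,2t)$.

The two radii are equal if $\mathrm{rad}(v)<t$ and no event $\mathcal H(v',i)$ holds with $v'\in B(v,t)$ and $i>t$. By (4) and (5), these conditions hold for all the blocks $v_x$, $x\in\mathcal X$, except with probability
$$|\mathcal X|\Big(5e^{-t/\tau}+(2t+1)^d\sum_{i>t}e^{-i^3/16}\Big)\le C|\mathcal X|e^{-t/\tau}\le\frac\alpha2,$$
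provided that $C_1$ is a large universal constant. When they hold, all the windows have radius at most $2Lt\le CD\log(|\mathcal X|/\alpha)$.

**Concentration.** The variables $Y_x=\Phi_x(\mathrm{rad}_t(v_x))$ take values in $[0,\bar Y]$, with $\bar Y=C(Lt)^{4d}w_{\max}$. Each $Y_x$ depends only on the loads in $B(x,3tL)$. Split the cells into $\chi=(6tL+1)^d$ classes according to their coordinates modulo $6tL+1$. Within each class the $Y_x$ are independent.

Apply Hölder's inequality across the classes, and use $e^c\le1+2c$ for $c\in[0,1]$. This gives
$$\mathbb E\exp\Big(\frac{\sum_xY_x}{\chi\bar Y}\Big)\le\exp\Big(\frac{2\sum_x\mathbb EY_x}{\chi\bar Y}\Big).$$
By Markov's inequality, with probability at least $1-\alpha/2$,
$$\sum_xY_x\le2\sum_x\mathbb EY_x+\chi\bar Y\log(2/\alpha).$$
Since $\Phi_x$ is nondecreasing, (13) bounds the first term by $CD^{4d}W$. The second is at most $CD^{5d}w_{\max}\log^{5d+1}(|\mathcal X|/\alpha)$. Intersecting with the event of the truncation step proves the theorem. ∎

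### 5.7 Proofs of Corollaries 2 and 3

**Corollary 2.** In item 1, $|\mathcal X|=O(T)$ and $w_{\max}=O(E^2N^2+N^4)$. In item 2, $|\mathcal X|=O(ET)$ and $w_{\max}=O(1)$. In both, $D=O(1)$ and
$$\log^{5d+1}(|\mathcal X|/\alpha)=O\big(|\mathcal X|+\log^{5d+1}(1/\alpha)\big).$$
Theorem 3 gives the two bounds.

In item 3, distinct clusters share no electrode, so (1) separates over the clusters. A cluster of $N_c$ neurons uses $O(N_c)$ electrodes. By Theorem 3, its conditional expected cost is
$$O\big(TN_c^{16/3}e^{C'\sqrt{N_c}}\big),$$
where $C'$ depends on $\mu_0$ and $\Lambda_0$.

Let $N_0$ be the size of the cluster of a point added to the Poisson process on the whole plane. In the subcritical phase, $N_0$ has an exponentially decaying tail [14, Chapter 10]. Hence $\mathbb E[N_0^{16/3}e^{C'\sqrt{N_0}}]$ is finite. Bound the sum over clusters by the sum over recorded neurons, which lie in a region of area $O(E)$. The Mecke formula then gives an expected total cost $O(ET)$. ∎

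**Corollary 3.** Constants may now depend on the fixed parameters. Writing $a$ as a difference of nonnegative vectors turns each subproblem into a convex quadratic program with rational data. By the theorem of Kozlov, Tarasov and Khachiyan [9], an exact rational solution of such a program can be computed in time polynomial in its binary length.

The iteration of radius $R$ at $x$ thus takes time $O(I_{x,R}^\kappa)$ for a fixed integer $\kappa$, where
$$I_{x,R}=R^{2d}+\|y_{B(x,R)}\|_1 .$$
Under Assumptions 1 and 2, the samples have moments of every order, bounded uniformly over the samples. Minkowski's inequality gives $\mathbb EI_{x,R}^{2\kappa}=O(R^{4d\kappa})$. By Corollary 1 and (5), the iteration is executed with probability $O(e^{-R/(2D)})$. By Cauchy–Schwarz, the expected time spent at one cell is
$$O\Big(\sum_RR^{2d\kappa}e^{-R/(4D)}\Big)=O(1).$$
Summing over $x\in\mathcal X$ concludes the proof. ∎

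## 6 Conclusion

The convolutional Lasso can be solved exactly in linear time whether or not it recovers the true spikes. Its optimality conditions alone limit the distance over which a spike or a noise excursion can act. For tetrodes this gives linear time at all parameter values. For arrays it replaces spatial subcriticality by a condition on the local activity.

We make no claim about support recovery, which still requires assumptions on the shapes. The numerical constants, including $c_0$, are far from practical values. Linear complexity remains open for spatially connected arrays with high activity or long-range synchronization.
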